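\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title[A covariance proof of Hoeffding's inequality]{A covariance proof of Hoeffding's inequality for uniformly ergodic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Hoeffding inequality of Choi and Li for time averages of a uniformly ergodic diffusion. We add a bounded correction to the logarithm of the moment generating function, observe that the time derivative of the sum is a covariance, and apply the Cauchy--Schwarz inequality. The proof needs no generator, no discretization of time, no martingale inequality and no Hoeffding's lemma. It yields a stronger bound and closes a gap in the constants of the original argument. An example with reflected diffusions shows that these constants are optimal.
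\end{abstract}
\maketitle

\section{Introduction and main results}

The inequality of \citet{H63} says that a sum of independent bounded random variables has Gaussian tails. \citet{GO02} carried it over to uniformly ergodic Markov chains by using the Poisson equation to approximate the sum by a martingale, and \citet{B09} gave a version in terms of the Drazin inverse. \citet{CL19} stated the analogue for uniformly ergodic diffusions. Their argument builds a martingale from the generator, cuts it into blocks of unit length and a remainder, bounds each piece, and applies Hoeffding's lemma conditionally, one block at a time. The Poisson equation approach was extended to other Markov processes by \citet{LL21} and \citet{SS21}. Related bounds under different hypotheses are obtained from quadratic variations by \citet{P18}, and from $L^2$ gap conditions by \citet{LLZ24}, \citet{HL24}, \citet{Z26} and, in discrete time, \citet{K26}.

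The purpose of this note is to prove the theorem of Choi and Li more simply. We replace the blocks, the increment bounds, Hoeffding's lemma and the iterated conditioning by the computation of one derivative. The only tools are the Markov property, Fubini's theorem, and the inequalities of Cauchy--Schwarz and Markov.

We keep the notation of \citet{CL19}. Let $X=(X_t)_{t\geq0}$ be a diffusion on a state space $S$, Markov with respect to a filtration $(\mathcal F_t)_{t\geq0}$, with transition kernels $P^t$ and stationary distribution $\pi$. Probability and expectation for the process started at $x$ are denoted by $\PP_x$ and $\E_x$. For a bounded measurable function $f$, put $\|f\|:=\sup_x|f(x)|$ and $\pi(f):=\int f\,d\pi$. The process is \emph{uniformly ergodic} if there are $C<\infty$ and $\beta>0$ with
$$|P^t(x,A)-\pi(A)|\leq Ce^{-\beta t}$$
for all $t\geq0$, $x\in S$ and measurable $A$. In that case $\|P^tf-\pi(f)\|\leq 2C\|f\|e^{-\beta t}$. Hence the \emph{deviation kernel}
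\begin{equation}\label{eq:Q}
Q^\sharp f:=\int_0^\infty\big(P^uf-\pi(f)\big)\,du
\end{equation}
is given by a uniformly convergent integral, and its norm
$$q:=\|Q^\sharp\|=\sup_{\|f\|\leq1}\|Q^\sharp f\|$$
is at most $2C/\beta$.

In the following statement, \eqref{eq:CL} is Theorem 1.1 of \citet{CL19}, and \eqref{eq:new} is the stronger bound that our proof produces. A bound whose exponent has a zero denominator is read as $0$.

\begin{theorem}\label{thm:main}
Let $X$ be a uniformly ergodic diffusion and let $f$ be bounded and measurable. If $x\in S$, $\varepsilon>0$ and $t>2q\|f\|/\varepsilon$, then
\begin{align}
\PP_x\left(\frac1t\int_0^tf(X_s)\,ds-\pi(f)\geq\varepsilon\right)
&\leq\exp\left\{-\frac{(t\varepsilon-2q\|f\|)^2}{4tq\|f\|^2}\right\}\label{eq:new}\\
&\leq\exp\left\{-\frac{2\,(t\varepsilon-2q\|f\|)^2}{(t+1)\|f\|^2(2q+1)^2}\right\}.\label{eq:CL}
\end{align}
\end{theorem}

The proof uses nothing specific to diffusions. It applies verbatim to any progressively measurable, uniformly ergodic Markov process, reversible or not.

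\begin{rk}[On the origin of the ideas]
Correcting the time integral by $Q^\sharp f(X_t)$ is the device used by \citet{GO02} and \citet{CL19}, which are the closest earlier works. Our identity \eqref{eq:cond} is the integrated Poisson equation behind their martingale, and \citet{SS21} also read it off directly from \eqref{eq:Q}. Cancelling a first-order term with a corrector is the perturbed test function method; see \citet{K84}. A covariance term is familiar from the evolution equation of normalized Feynman--Kac measures; see \citet{DM00}. Bounding a variance under a tilted law is the idea of a standard proof of Hoeffding's lemma \citep[Lemma 2.2]{BLM13}, where one differentiates in the tilting parameter rather than in time. Exponential inequalities for dependent sums in terms of conditional moments appear in \citet{R00} and \citet{D09}. What this note adds is the combination of these ideas in the identity \eqref{eq:key} and its use to prove Theorem \ref{thm:main}.
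\end{rk}

\begin{rk}[On the constants in the original argument]
In the arXiv version of \citet{CL19}, each martingale increment $D$ is shown to satisfy $|D|\leq c:=(2q+1)\|f\|$, and its conditional moment generating function is then bounded by $e^{\theta^2c^2/8}$. Since $[-c,c]$ has length $2c$, Hoeffding's lemma gives only $e^{\theta^2c^2/2}$. Moreover, the initial reduction to $\pi(f)=0$ can increase $\|f\|$. As written, that argument therefore gives \eqref{eq:CL} for centred $f$ with the exponent divided by $4$.

The natural repair does not recover the full statement. An increment over a block of length $h$ lies, conditionally on the past, in an interval of length $2(q+h)\|f\|$. Hoeffding's lemma then gives the coefficient $(q+h)^2/(2h)\geq 2q$ for $t\theta^2\|f\|^2$ in the logarithm of the moment generating function. The bound \eqref{eq:CL} calls for $(2q+1)^2/8$, which equals $q$ when $q=1/2$. Our estimate \eqref{eq:mgf} has the coefficient $q$, so the theorem is true exactly as Choi and Li stated it.
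\end{rk}

As an example, let $m$ be a smooth, positive, even probability density on $[-1,1]$, and consider the diffusion with generator
\begin{equation}\label{eq:gen}
\mathcal A=\frac1{m(y)}\frac{d^2}{dy^2},
\end{equation}
reflected at $\pm1$. Being nondegenerate on a compact interval, it is uniformly ergodic, and $\pi(dy)=m(y)\,dy$. This family shows that a proof of Theorem \ref{thm:main} cannot afford to lose any constant factor.

\begin{proposition}\label{prop:sharp}
The factor $4$ in \eqref{eq:new} cannot be replaced by a smaller positive constant, nor the leading factor $2$ in \eqref{eq:CL} by a larger one, even for $f(y)=y$ and the diffusions \eqref{eq:gen}.
\end{proposition}

Section \ref{sec:main} contains the entire proof of Theorem \ref{thm:main}. Proposition \ref{prop:sharp}, which plays no part in it, is proved in Section \ref{sec:sharp}.

\section{Proof of the main results}

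\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
Write $\bar f:=f-\pi(f)$ and $\hat f:=Q^\sharp f$, and fix $\theta>0$. For $0\leq s\leq t$, let
$$W_s:=\exp\left\{\theta\int_0^s\bar f(X_u)\,du\right\},\qquad R_s:=\int_s^t\bar f(X_u)\,du+\hat f(X_t).$$
By the Markov property and \eqref{eq:Q},
\begin{equation}\label{eq:cond}
\E_x[R_s\mid\mathcal F_s]=\int_0^{t-s}P^u\bar f(X_s)\,du+\int_{t-s}^\infty P^u\bar f(X_s)\,du=\hat f(X_s).
\end{equation}
Let $\langle Y\rangle_s:=\E_x[W_sY]/\E_x[W_s]$ be the expectation under the probability measure tilted by $W_s$, and let $\Cov_s$ be the corresponding covariance. We differentiate
$$F(s):=\log\E_x[W_s]+\theta\langle R_s\rangle_s.$$

Along each path, $W_s$ and $W_sR_s$ are Lipschitz in $s$, with almost everywhere derivatives $\theta\bar f(X_s)W_s$ and $\bar f(X_s)W_s(\theta R_s-1)$. These are bounded by a deterministic constant. By Fubini's theorem, $\E_x[W_s]$ and $\E_x[W_sR_s]$ are therefore Lipschitz and can be differentiated under the expectation for almost every $s$. As $\E_x[W_s]\geq e^{-\theta t\|\bar f\|}$, the function $F$ is Lipschitz too, and the quotient rule gives, almost everywhere,
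\begin{align}
F'(s)&=\theta\langle\bar f(X_s)\rangle_s+\theta\langle\bar f(X_s)(\theta R_s-1)\rangle_s-\theta^2\langle\bar f(X_s)\rangle_s\langle R_s\rangle_s\nonumber\\
&=\theta^2\Cov_s\big(\bar f(X_s),R_s\big)=\theta^2\Cov_s\big(f(X_s),\hat f(X_s)\big).\label{eq:key}
\end{align}
The last equality holds by \eqref{eq:cond}, since $W_s$ and $X_s$ are $\mathcal F_s$-measurable and adding a constant does not change a covariance.

By Cauchy--Schwarz, the covariance in \eqref{eq:key} is at most $\|f\|\|\hat f\|$, so $F(t)\leq F(0)+\theta^2t\|f\|\|\hat f\|$. Now $F(0)=\theta\hat f(x)$ by \eqref{eq:cond}, while $R_t=\hat f(X_t)$ and $\|\hat f\|\leq q\|f\|$. Hence
\begin{equation}\label{eq:mgf}
\log\E_x[W_t]\leq2\theta q\|f\|+\theta^2tq\|f\|^2.
\end{equation}
The probability in the theorem is $\PP_x(W_t\geq e^{\theta t\varepsilon})$, which by Markov's inequality is at most
$$\exp\left\{-\theta(t\varepsilon-2q\|f\|)+\theta^2tq\|f\|^2\right\}.$$
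Taking $\theta=(t\varepsilon-2q\|f\|)/(2tq\|f\|^2)$, or letting $\theta\to\infty$ if $q\|f\|=0$, proves \eqref{eq:new}. Then \eqref{eq:CL} follows from $8q\leq(2q+1)^2$ and $t\leq t+1$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}
We first show that $q\leq1/2$. Each $Q^\sharp(x,\cdot)$ is a finite signed Borel measure on $[-1,1]$, so it suffices to test $Q^\sharp$ on continuous $f$. Define $g$ by
$$g'(y)=-\int_{-1}^y\bar f\,d\pi,\qquad\pi(g)=0.$$
Then $g$ is $C^2$, $g'(\pm1)=0$ and $\mathcal Ag=-\bar f$. By It\^o's formula,
$$M_t:=g(X_t)-g(X_0)+\int_0^t\bar f(X_s)\,ds$$
is a continuous martingale with $[M]_t=\int_0^t2g'(X_s)^2/m(X_s)\,ds$. Letting $t\to\infty$ in $\E_x[M_t]=0$ gives $g=Q^\sharp f$. With $p=\pi([-1,y])$, we have
$$|g'(y)|=\left|p\int_y^1f\,d\pi-(1-p)\int_{-1}^yf\,d\pi\right|\leq2p(1-p)\|f\|\leq\frac{\|f\|}2.$$
Since $|y-z|\leq1-yz$ on $[-1,1]^2$ and $\pi$ has mean zero,
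$$|g(y)|\leq\int|g(y)-g(z)|\,\pi(dz)\leq\frac{\|f\|}2\int(1-yz)\,\pi(dz)=\frac{\|f\|}2.$$
Thus $q\leq1/2$.

Now take $f(y)=y$, so that $\|f\|=1$, $\pi(f)=0$ and $g'(y)=\int_{|y|}^1z\,\pi(dz)$. By the ergodic theorem,
$$\frac{[M]_t}t\longrightarrow v:=2\int_{-1}^1g'(y)^2\,dy>0$$
in probability. The martingale central limit theorem \citep[Theorem 7.1.4]{EK86} says that a continuous martingale with $M_0=0$ and this property satisfies $M_t/\sqrt t\Rightarrow N(0,v)$. As $g$ is bounded, $t^{-1/2}\int_0^tf(X_s)\,ds$ has the same limit.

Suppose that \eqref{eq:new} or \eqref{eq:CL} remained a valid bound on the probability after its exponent is multiplied by a constant $\kappa>0$. Put $\varepsilon=a/\sqrt t$ with $a>0$ and let $t\to\infty$. Since $q\leq1/2$, in either case we obtain
$$\PP\big(N(0,v)\geq a\big)\leq e^{-\kappa a^2/2}.$$
Letting $a\to\infty$ forces $\kappa\leq1/v$. Finally, vary $m$ so that $\pi$ converges weakly to $(\delta_{-1}+\delta_1)/2$. Then $g'(y)\to1/2$ for $|y|<1$, so $v\to1$ by bounded convergence. Therefore $\kappa\leq1$. \qed

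\begin{thebibliography}{99}

\bibitem[Boucher(2009)]{B09}
T.~R. Boucher. A Hoeffding inequality for Markov chains using a generalized inverse. \emph{Statist. Probab. Lett.}, 79(8):1105--1107, 2009.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Choi and Li(2019)]{CL19}
M.~C.~H. Choi and E.~Li. A Hoeffding's inequality for uniformly ergodic diffusion process. \emph{Statist. Probab. Lett.}, 150:23--28, 2019. arXiv:1903.10125.

\bibitem[Del~Moral and Miclo(2000)]{DM00}
P.~Del~Moral and L.~Miclo. Branching and interacting particle systems approximations of Feynman--Kac formulae with applications to non-linear filtering. In \emph{S\'eminaire de Probabilit\'es XXXIV}, Lecture Notes in Math. 1729, pages 1--145. Springer, 2000.

\bibitem[Delyon(2009)]{D09}
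B.~Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.}, 14:752--779, 2009.

\bibitem[Ethier and Kurtz(1986)]{EK86}
S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem[Glynn and Ormoneit(2002)]{GO02}
P.~W. Glynn and D.~Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.}, 56(2):143--146, 2002.

\bibitem[Hoeffding(1963)]{H63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Huang and Li(2024)]{HL24}
D.~Huang and X.~Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930, 2024.

\bibitem[Kachaiev(2026)]{K26}
O.~Kachaiev. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098, 2026.

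\bibitem[Kushner(1984)]{K84}
H.~J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory}. MIT Press, 1984.

\bibitem[Liu et~al.(2024)]{LLZ24}
J.~Liu, Y.~Liu and L.~Zhou. Hoeffding's inequality for continuous-time Markov chains. arXiv:2404.14888, 2024.

\bibitem[Liu and Liu(2021)]{LL21}
Y.~Liu and J.~Liu. Hoeffding's inequality for Markov processes via solution of Poisson's equation. \emph{Front. Math. China}, 16(2):543--558, 2021.

\bibitem[Pepin(2018)]{P18}
B.~Pepin. Concentration inequalities for additive functionals: a martingale approach. arXiv:1810.10945, 2018.

\bibitem[Rio(2000)]{R00}
E.~Rio. \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer, 2000.

\bibitem[Sandri\'c and \v{S}ebek(2021)]{SS21}
N.~Sandri\'c and S.~\v{S}ebek. Hoeffding's inequality for non-irreducible Markov models. arXiv:2111.14233, 2021.

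\bibitem[Zhu(2026)]{Z26}
J.-X. Zhu. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444, 2026.

\end{thebibliography}
\end{document}
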